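# A Short Proof of the Two-period Convex Hull Theorem for Stochastic Self-Scheduling Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Guan gave a linear description of the convex hull of the schedules of one generator on a two-period scenario tree, where ramp limits apply between consecutive online periods. We give a short, self-contained proof of their theorem, for any number of scenarios and for unequal ramp-up and ramp-down rates. In slack variables, the cross-scenario inequalities yield one threshold that serves all scenarios at once. This threshold determines a decomposition of any point of the relaxation into feasible schedules. No facet or extreme point analysis is needed. The same construction proves their four theorems for the three-period tree that branches only in the last period. These assume a common ramp rate below half the operating range, and minimum-up/down times of at most two.

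**Key words:** stochastic integer programming; convex hull; self-scheduling unit commitment

## 1 Introduction

A self-scheduling power producer chooses the status and output of its generator as electricity prices are revealed. With prices modeled by a scenario tree, this is a mixed-integer program. Its basic substructure is one node together with its children. The children interact because all of them ramp from the same parent output, so the convex hull needs inequalities that link different scenarios.

For deterministic models, Damcı-Kurt et al. [2] described the two-period ramp-up and ramp-down polytopes. Further hulls over short horizons appear in [8] and, recently, in [3, 11]. These concern a single scenario. For scenario trees, an integral extended formulation is derived by dynamic programming in [4], and related models are studied in [6, 10].

The closest work is that of Pan and Guan [9], whose Theorem 1 describes the two-period hull in the original variables. Their proof computes the dimension, shows that each family of inequalities defines facets, and establishes dominance over the original constraints. It then sorts optimal solutions into five types and argues that no other extreme points exist. We know of no other proof. Their three-period descriptions, Theorems 2–5 of [9], are stated with the proofs omitted.

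In this paper, we decompose an arbitrary point of the relaxation directly. The descriptions are due to Pan and Guan, and our contributions are the following proofs.

1. We prove the two-period theorem using one elementary lemma about a three-valued step function.
2. We deduce the two-period descriptions for all remaining ramp rates by one reduction.
3. We prove the four three-period theorems, for a tree that branches only in the last period, a common ramp rate below half the operating range, and minimum-up/down times in $\{1,2\}$.

Several ingredients are borrowed. Writing a convex combination as an integral over $[0,1)$ is Zuckerberg's method [12], in the form given in [5] and extended to continuous variables in [1]. Measuring output from its minimum level is standard [7], as is interpolating a continuous variable between two bounds (see, e.g., [3, Lemma III.1]). The root output levels that we use already occur in [9, Lemma 1]. What we add is the common threshold and the schedules built from it. No cited result is used in the proofs.

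Section 2 states the formulation and rewrites it in slack variables. Sections 3 and 4 treat two and three periods, respectively, and Section 5 concludes. The three-period case with minimum-up time two is proved in Appendix A.

## 2 Notation and Formulation

The tree has root $0$ and scenario nodes $\mathcal N=\{1,\dots,n\}$, with $n\ge1$. The generation limits satisfy $0\le\underline C\le\overline C$, and the ramp rates are $V^+,V^-\ge0$. We write
$$\Delta=\overline C-\underline C,\qquad D=\Delta-V^+-V^-,\qquad r^+=\max\{r,0\}\ \text{ for a real expression } r.$$
The variables $x$, $y$ and $u$ denote output, online status and start-up. The set $P_2$ consists of the points $(x,y,u)\in\mathbb R^{n+1}\times\{0,1\}^{n+1}\times\{0,1\}^n$ with
$$y_i-y_0\le u_i\le\min\{y_i,\,1-y_0\},\qquad i\in\mathcal N,\tag{1a}$$
$$\underline Cy_k\le x_k\le\overline Cy_k,\qquad k\in\mathcal N\cup\{0\},\tag{1b}$$
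$$x_i-x_0\le V^+y_0+\overline C(1-y_0),\quad x_0-x_i\le V^-y_i+\overline C(1-y_i),\qquad i\in\mathcal N.\tag{1c}$$
Thus $u_i=y_i(1-y_0)$. Given (1b), constraints (1c) say only that $-V^-\le x_i-x_0\le V^+$ when nodes $0$ and $i$ are both online.

The polytope $Q_2$ of [9] consists of the real points that satisfy (1a), (1b), $u\ge0$ and, for $i,j\in\mathcal N$ with $i\ne j$,
$$x_i-x_0\le(\underline C+V^+)y_i-\underline Cy_0+(\Delta-V^+)u_i,\tag{2a}$$
$$x_0-x_i\le\overline Cy_0-(\overline C-V^-)y_i+(\Delta-V^-)u_i,\tag{2b}$$
$$x_i-x_j\le(\underline C+V^++V^-)y_i-(\overline C-V^+-V^-)y_j+D(y_0+u_i+u_j).\tag{2c}$$

We introduce the lower slack, the upper slack, and a variable for staying online:
$$p_k=x_k-\underline Cy_k,\qquad q_k=\overline Cy_k-x_k,\qquad w_i=y_i-u_i .$$
Note that $p_k+q_k=\Delta y_k$. After substitution, the constraints (1a), (1b) and $u\geq 0$ become (3a), and (2a)–(2c) become (3b)–(3d):
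$$0\le w_i\le y_0,\qquad 0\le u_i\le1-y_0,\qquad p,q\ge0,\tag{3a}$$
$$p_0+q_i\ge(\Delta-V^+)w_i,\tag{3b}$$
$$q_0+p_i\ge(\Delta-V^-)w_i,\tag{3c}$$
$$q_i+p_j\ge D(w_i+w_j-y_0).\tag{3d}$$
When $D\ge0$, (3d) also holds for $i=j$, because $p_i+q_i=\Delta y_i\ge Dw_i$ and $w_i\le y_0$.

We call the linear map $x_k\mapsto(\underline C+\overline C)y_k-x_k$, applied at every node, the *reflection*. It exchanges $p$ and $q$. Hence it maps $P_2$ and $Q_2$ onto the corresponding sets with $V^+$ and $V^-$ exchanged.

## 3 The Two-period Formulation

### 3.1 Short Commitment Interval Case

We begin with validity.

**Proposition 1** *Inequalities (3a)–(3c) hold on $P_2$. If $D\ge0$, so does (3d).*

*Proof:* On $P_2$ we have $w_i=y_0y_i$, and (3a) is clear. The right sides of (3b) and (3c) vanish unless nodes $0$ and $i$ are online, in which case these inequalities are the ramp limits. The right side of (3d) is nonpositive unless nodes $0$, $i$ and $j$ are online. In that case (3d) reads $x_i-x_j\le V^++V^-$, which is the sum of two ramp limits. ∎

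The next lemma supplies the output of the root above $\underline C$.

**Lemma 1** *Let $D\ge0$, $0\le\beta\le z$ and $0\le m\le V^-z+D\beta$. There is a step function $s:[0,z)\to[0,\Delta-V^+]$ with integral $m$ such that, for every $w\in[0,z]$,*
$$\int_0^w(\Delta-V^+-s)\le\max\{(\Delta-V^+)w-m,\ D(w-\beta)^+\},\qquad\int_{z-w}^z(s-V^-)^+\le D(w+\beta-z)^+.$$

*Proof:* By continuity, some $\alpha\in[0,z]$ satisfies $V^-\alpha+D\min\{\alpha,\beta\}=m$. Set
$$s=\mathbf 1_{[0,\alpha)}\cdot\big(V^-+D\,\mathbf 1_{[0,\beta)}\big),$$
and recall that $V^-+D=\Delta-V^+$. The first integral equals $(\Delta-V^+)w-m$ if $w\ge\alpha$, and it equals $D(w-\beta)^+$ if $w\le\alpha$. The second bound follows from $(s-V^-)^+\le D\,\mathbf 1_{[0,\beta)}$. ∎

We can now prove Theorem 1 of [9]. It is stated there for $D>0$, and we also allow $D=0$.

**Theorem 1** *If $\overline C-\underline C-V^+-V^-\ge0$, then $Q_2=\operatorname{conv}(P_2)$.*

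*Proof:* Proposition 1 gives $\operatorname{conv}(P_2)\subseteq Q_2$. For the converse, fix $(x,y,u)\in Q_2$.

*Step 1: a common threshold.* There is a $\beta\in[0,y_0]$ with
$$q_i\ge D(w_i-\beta)^+\quad\text{and}\quad p_i\ge D(w_i+\beta-y_0)^+\qquad\text{for all }i\in\mathcal N.\tag{4}$$
Indeed, take the least $\beta\ge0$ for which the first family holds. Then $\beta\le y_0$ by (3a). If $\beta=0$, the second family also follows from (3a). Otherwise $q_i=D(w_i-\beta)$ for some $i$, and (3d) gives $p_j\ge D(w_j+\beta-y_0)$ for every $j$.

The reflection preserves (4) if $\beta$ is replaced by $y_0-\beta$. Since
$$p_0+q_0=\Delta y_0=\big(V^-y_0+D\beta\big)+\big(V^+y_0+D(y_0-\beta)\big),$$
we may therefore assume that $p_0\le V^-y_0+D\beta$. Let $s$ be given by Lemma 1 with $z=y_0$ and $m=p_0$.

*Step 2: two plans for each scenario.* We define schedules indexed by $\omega\in[0,1)$. The root is online for $\omega<y_0$, with output $\underline C+s(\omega)$, and offline otherwise. Each node $i\in\mathcal N$ has two plans.

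- *High plan:* node $i$ stays online on $[0,w_i)$ with output $\underline C+s+V^+$. It starts up on $[y_0,y_0+u_i)$ with output $\overline C$.
- *Low plan:* node $i$ stays online on $[y_0-w_i,y_0)$ with output $\underline C+(s-V^-)^+$. It starts up on $[y_0,y_0+u_i)$ with output $\underline C$.

For all other $\omega$, node $i$ is offline. The intervals lie in $[0,1)$ by (3a). Both plans obey the generation and ramp limits, because $0\le s\le\Delta-V^+$.

*Step 3: averaging.* Any choice of one plan per node gives a step function from $[0,1)$ to $P_2$. Its integral lies in $\operatorname{conv}(P_2)$ and has the prescribed coordinates $x_0$, $y$ and $u$. Its output at node $i$ depends only on the plan of that node; call it $x_i^{\rm high}$ or $x_i^{\rm low}$. By Lemma 1, (3b) and (4),
$$\overline Cy_i-x_i^{\rm high}=\int_0^{w_i}(\Delta-V^+-s)\le q_i,\qquad x_i^{\rm low}-\underline Cy_i=\int_{y_0-w_i}^{y_0}(s-V^-)^+\le p_i .$$
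That is, $x_i^{\rm low}\le x_i\le x_i^{\rm high}$ for every $i$. The integrals for all choices of plans are thus the corners of a box containing $(x,y,u)$. Hence $(x,y,u)\in\operatorname{conv}(P_2)$. ∎

**Example 1** Take the data of [9, Example 1]: $n=2$, $\underline C=2$, $\overline C=10$, $V^+=3$ and $V^-=4$. Consider the point $x=(\tfrac{11}2,5,1)$, $y=(1,\tfrac12,\tfrac12)$, $u=0$ of $Q_2$. The construction gives $\beta=\tfrac12$ and $\alpha=\tfrac34$. The high plan at node 1 and the low plan at node 2 yield the decomposition
$$x=\tfrac12(7,10,0)+\tfrac14(6,0,2)+\tfrac14(2,0,2),$$
where a node is online exactly when its output is positive.

### 3.2 Hourly Commitment Interval Case

The four remaining parameter cases, listed in [9, Section 3.2], reduce to $D=0$.

**Corollary 1** *If $D\le0$, then $\operatorname{conv}(P_2)$ is described by (3a)–(3c). Inequality (3b) can be dropped if $V^+\ge\Delta$, and (3c) can be dropped if $V^-\ge\Delta$.*

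*Proof:* Validity is Proposition 1, and the last sentence follows from $p,q,w\ge0$. Given a point satisfying (3a)–(3c), write $p_0=cy_0$ and $q_0=(\Delta-c)y_0$ with $c\in[0,\Delta]$. Let $h$ be the point of the nonempty interval $[\Delta-V^+,V^-]$ nearest to $c$. Then $0\le h\le\Delta$.

Either $h\le c$ or $h=\Delta-V^+$, and in both cases $p_0+q_i\ge hw_i$. Either $h\ge c$ or $h=V^-$, and in both cases $q_0+p_i\ge(\Delta-h)w_i$. So the point satisfies (3a)–(3c) for the ramp-up rate $\Delta-h\le V^+$ and the ramp-down rate $h\le V^-$. For these rates $D=0$, so (3d) is trivial. By Theorem 1, the point is a convex combination of schedules that obey the smaller rates, and these schedules belong to $P_2$. ∎

## 4 The Three-period Formulations

We now give node $0$ a parent $g$, which has variables $(x_g,y_g)$, and we add the start-up variable $u_0$. As in [9, Section 4.1.1], we assume $V^+=V^-=V$ and $D=\Delta-2V>0$. Let $L,\ell\in\{1,2\}$ be the minimum-up and minimum-down times.

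The set $P_3^{L,\ell}$ has binary $y$ and $u$, and imposes the constraints (1) on every parent–child pair. For each $i\in\mathcal N$, it also imposes $u_0+u_i\le y_i$ if $L=2$, and $y_g+u_0+u_i\le1$ if $\ell=2$.

Reversing time on the first edge turns $g$ into another child of node $0$. To see this, put
$$w_g=y_0-u_0,\qquad u_g=y_g-w_g,$$
so that $u_g$ indicates a shut-down at node $0$. In these coordinates, $P_3^{1,1}$ is exactly $P_2$ with scenario set $\mathcal N\cup\{g\}$. The two additional constraints become
$$w_i\ge u_0,\qquad i\in\mathcal N\qquad(L=2),\tag{5}$$
$$u_g+u_i\le1-y_0,\qquad i\in\mathcal N\qquad(\ell=2).\tag{6}$$

Let $Q_3^{L,\ell}$ be defined by (3) for the scenario set $\mathcal N\cup\{g\}$, together with (6) if $\ell=2$. If $L=2$, we also include (5), the following inequalities for $i,j\in\mathcal N$ with $i\ne j$, and their reflections:
$$q_i+p_j\ge Du_0,\tag{7a}$$
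$$q_g+p_0+q_i\ge(\Delta-V)y_0,\tag{7b}$$
$$q_g+q_i+p_j\ge Dw_j,\tag{7c}$$
$$q_g+p_0+q_i+p_j\ge Vy_0+D(w_i+w_j-u_0).\tag{7d}$$
Inequality (7b) is imposed for every $i\in\mathcal N$, also when $n=1$.

In the numbering of [9], our (3b)–(3d) are (10b)–(10f). Our (7a)–(7d) are (12), (14), (16) and (18), and the reflections of (7b)–(7d) are (13), (15) and (17). Up to redundant rows, the four systems $Q_3^{L,\ell}$ are those of [9, Theorems 2–5].

**Theorem 2** *If $V^+=V^-=V$, $\overline C-\underline C-2V>0$ and $L,\ell\in\{1,2\}$, then $Q_3^{L,\ell}=\operatorname{conv}(P_3^{L,\ell})$.*

*Proof:* For $L=\ell=1$, this is Theorem 1. For $L=1$ and $\ell=2$, repeat its proof with one change: in both plans of $g$, replace the interval $[y_0,y_0+u_g)$ by $[1-u_g,1)$. By (6), this interval is disjoint from $[y_0,y_0+u_i)$ for every $i\in\mathcal N$. Hence every schedule constructed satisfies (6). The case $L=2$ is proved in Appendix A. ∎

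## 5 Conclusions

The two-period convex hull theorem follows from one threshold, a root output with at most three online levels, and two plans per scenario. The proof also explains why no inequality needs three scenarios: each scenario confines the threshold to an interval, and intervals that meet pairwise have a common point. The construction extends to the three-period tree of Section 4 under the assumptions of Theorem 2. We have not revisited the facet results of [9], its three-period cases with $\Delta\le2V$, or its inequalities for general trees.

## Appendix A Proof for Theorem 2 with $L=2$

We write $z=y_0$, $\sigma=u_0$, $\tau=w_g=z-\sigma$ and $E=\Delta-V=D+V$. Indices $i,j,k$ range over $\mathcal N$. Both $P_3^{2,\ell}$ and $Q_3^{2,\ell}$ are invariant under the reflection.

### A.1 Validity

By Proposition 1 and the reflection, it suffices to check (7a)–(7d) on $P_3^{2,\ell}$. There are three cases.

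- If $z=0$, all right sides vanish.
- If $\sigma=1$, then every $w_i=1$. Thus (7a) and (7c) follow from (3d), while (7b) and (7d) follow from (3b) for $i$.
- If $\tau=1$, then (7a) is trivial, (7b) follows from (3b) for $g$, and (7c) follows from (3d) for $(g,j)$. Finally, (7d) is the sum of (3b) for $g$ and (3d) for $(i,j)$.

### A.2 Decomposition

Fix a point of $Q_3^{2,\ell}$ and put $t_i=w_i-\sigma\in[0,\tau]$. Inequalities (7a), (7c) and (7d) also hold for $i=j$. For the first two, use $p_i+q_i\ge Ew_i$. For (7d), add $q_g+p_0\ge E\tau$ and note that $E(\tau+w_i)\ge Vz+D(t_i+w_i)$.

*Step 1: two thresholds.* Define the intervals
$$\begin{aligned}
I&=\{a\in[0,\sigma]:\ D(\sigma-a)\le q_i,\ Da\le p_i\ \text{ for all }i\},\\
J&=\{b\in[0,\tau]:\ D(\tau-b)\le q_g,\ Db\le p_g\},\\
M&=\{c\in\mathbb R:\ D(w_i-c)\le q_i,\ D(w_i+c-z)\le p_i\ \text{ for all }i\}.
\end{aligned}$$
They are nonempty by (7a), by $p_g+q_g\ge\Delta\tau$, and by (3d), respectively. We claim that
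$$K=\{(a,b)\in I\times J:\ a+b\in M\}$$
is nonempty. The inequality $\min M\le\max I+\max J$ says that, for all $i$ and $j$, the number $Dw_i-q_i$ is at most each of
$$D\sigma+D\tau,\qquad D\sigma+p_g,\qquad p_j+D\tau,\qquad p_j+p_g .$$
These four bounds follow, in order, from $w_i\le z$, from (3d) for $(i,g)$, from (7a) with $w_i\le z$, and from the reflection of (7c). The reflection acts by $(a,b,c)\mapsto(\sigma-a,\tau-b,z-c)$, so it gives $\min I+\min J\le\max M$ as well. Hence $I+J$ meets $M$, which proves the claim.

Let $\varphi(a,b)=Vz+D(a+b)-p_0$, and note that the reflection changes its sign. If $\varphi$ vanishes somewhere on $K$, choose such a point $(a,b)$. Otherwise $\varphi$ has constant sign on the convex set $K$, and we may assume that it is positive. In that case choose $(a,b)\in K$ with $b$ maximal, so that
$$b=\min\{\max J,\ \max M-\min I\}.\tag{8}$$

*Step 2: the plans.* Split $p_0=m_A+m_B$ by setting
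$$m_A=\min\{V\sigma+Da,\ p_0,\ p_0+q_g-E\tau\},\qquad m_B=\max\{p_0-V\sigma-Da,\ 0,\ E\tau-q_g\}.$$
We have $m_A\ge0$ by (3b) for $g$. We have $m_B\le V\tau+Db$ because $\varphi(a,b)\ge0$ and $b\in J$. Apply Lemma 1 with $(z,\beta,m)$ replaced by $(\tau,b,m_B)$ to define $s$ on $B=[0,\tau)$. Apply it with $(\sigma,a,m_A)$, and translate, to define $s$ on $A=[\tau,z)$.

Node $0$ is online on $[0,z)$ with output $\underline C+s$. Within $[0,z)$, node $g$ is online exactly on $B$ in both of its plans. Node $i$ is online on $[0,t_i)\cup A$ in its high plan, and on $[\tau-t_i,\tau)\cup A$ in its low plan. The high and low outputs are again $\underline C+s+V$ and $\underline C+(s-V)^+$.

On $[z,1)$, node $g$ is online on $[1-u_g,1)$ and node $i$ on $[z,z+u_i)$. There the output is $\overline C$ in the high plan and $\underline C$ in the low plan. Node $0$ starts up exactly on $A$, where every node of $\mathcal N$ is online. So every choice of plans gives schedules in $P_3^{2,\ell}$.

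*Step 3: averaging.* As in Theorem 1, it suffices to show that each low plan has average lower slack at most $p$, and each high plan has average upper slack at most $q$, at its node. By Lemma 1, these averages are bounded as follows.

- Low plan of $g$: at most $Db\le p_g$.
- High plan of $g$: exactly $E\tau-m_B\le q_g$.
- Low plan of $i$: at most $Da+D(t_i+b-\tau)^+$, which is at most $p_i$ since $a\in I$ and $a+b\in M$.
- High plan of $i$: at most $E\sigma-m_A+\max\{Et_i-m_B,\ D(t_i-b)^+\}$.

Since $E\sigma-m_A+Et_i-m_B=Ew_i-p_0\le q_i$ by (3b), it remains to prove that
$$E\sigma-m_A+D(t_i-b)^+\le q_i.\tag{9}$$
We distinguish the three possible values of $m_A$.

(i) If $m_A=V\sigma+Da$, then (9) follows from $a\in I$ and $a+b\in M$. This case covers $\varphi(a,b)=0$, since then $p_0-V\sigma-Da=V\tau+Db\ge m_B$. In the other cases we may therefore use (8).

(ii) If $m_A=p_0$, the left side of (9) is at most $Ew_i-p_0\le q_i$.

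(iii) If $m_A=p_0+q_g-E\tau$ and $t_i\le b$, then (9) is (7b). If instead $t_i>b$, then (9) reads
$$q_g+p_0+q_i+Db\ge Ez+Dt_i.\tag{10}$$
Here $b<\tau$, so by (8) one of the following holds for some $j$ and $k$.

- $Db=p_g$. Then (10) follows by adding $p_g+q_g\ge E\tau$ and $p_0+q_i\ge Ew_i\ge E\sigma+Dt_i$.
- $Db=p_j+D(z-w_j)$. Then (10) is (7d).
- $Db=p_j+q_k+D(\tau-w_j)$. Then (10) is the sum of (7b) for $k$ and (3d) for $(i,j)$.

This proves (9), so the point lies in $\operatorname{conv}(P_3^{2,\ell})$. ∎
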